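# The cost of feature selection after "pre-conditioning"

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pre-conditioning fits an accurate predictor first, and then selects features by regressing on its fitted values. We ask how many features the second step needs in order to keep the accuracy of the first. We allow any design, any pre-conditioner and any magnitudes for the regression coefficients, which may all be nonzero. The risk is averaged over their signs.

Let $d$ be twice the information that the data carry about these signs. With $n$ observations, $d\le n\log(1+\mathrm{SNR})$ in Gaussian regression and $d<1.39\,n$ for a binary outcome, whatever the number of features. We show that subset regression on the pre-conditioned response, using at most $k\ge4d$ features, multiplies the risk of the pre-conditioner by at most $1+O\{(d/k)\log(k/d)\}$. For a Bayes pre-conditioner, a randomized forward selection that uses $k$ features on average attains the factor $1+d/k$, and this constant is sharp. The main tool is a sparse copy of the posterior distribution, with the same mean, no larger covariance, and at most $d$ nonzero coefficients on average.

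## 1 Introduction

We study regression problems with $n$ observations and $p\gg n$ features, where one wants a predictor that is accurate and that uses few features. Paul, Bair, Hastie and Tibshirani (2008) argued that these aims should be pursued one after the other. They computed an accurate, possibly dense, predictor and then ran a selection method with its fitted values as the response. They called the first step *pre-conditioning*. They proved selection consistency when the data follow a Gaussian latent variable model, the pre-conditioner is supervised principal components, the true model has $o(\sqrt n)$ features, and the irrepresentable condition holds.

The same strategy underlies the projection methods of Bayesian model choice (Lindley 1968; Goutis and Robert 1998; Hahn and Carvalho 2015) and knowledge distillation (Hinton et al. 2015). Piironen et al. (2020) document its practical success and give conditions under which it improves the estimation of coefficients. A basic question remains. Is there a small model that predicts as well as the pre-conditioner, and how small is it?

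The informal answer is the "bet on sparsity" of Friedman et al. (2004): no method does well on dense problems, so little is lost by using a sparse one. For orthogonal designs there are theorems of this kind (Donoho et al. 1990). With correlated features, however, dense problems can be easy, and correlated features are the reason for pre-conditioning.

Several lines of work bear on the correlated case. Greedy selection competes with the best subset under eigenvalue conditions (Das and Kempe 2011), but this does not say how good the best subset is. Maurey's lemma (Pisier 1981) and its greedy versions (Barron et al. 2008) approximate $\sum_j b_jx_j$ by $k$ standardized features with squared error of order $\|b\|_1^2/k$. This bound depends on the $L_1$ norm and does not shrink with the risk. Sampling features by leverage scores or determinants gives bounds in terms of effective degrees of freedom (Bach 2017; Dereziński et al. 2020), by arguments suited to ridge regression and low-rank approximation. Barnes et al. (2024) and Wang and Li (2026) study optimal unbiased sparsification of a given vector, without reference to its statistical error.

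We show that the number of features needed is bounded by the information in the data. We assume that the direction of each effect is not known in advance, and express this by averaging the risk over signs. With $d$ as in the abstract, the main results are as follows.

(a) For every pre-conditioner and every design, selecting $k$ features costs a factor of at most $1+O\{(d/k)\log(k/d)\}$ in risk (Theorem 1).

(b) For a Bayes pre-conditioner the factor is $1+d/k$, where $k$ is now the expected model size (Theorems 3 and 4). For normal scale mixture priors, a sparse predictor exists with $d$ replaced by $2n$, for any type of outcome and any noise level.

(c) The constant in $1+d/k$ cannot be improved (Proposition 2). Standard selection methods applied to the raw response can lose a factor of order $\log p$, however they are tuned (Proposition 3).

The upper bounds do not involve $p$, the sparsity of the truth, or the conditioning of the design. We know of no earlier bound of this kind for a general pre-conditioner.

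Section 2 defines the procedure and Section 3 bounds $d$ in standard models. Section 4 states the results, and Section 5 discusses classification and limitations. Proofs are in the Appendix.

## 2 Pre-conditioning

Let $\mathbf X$ be the $n\times p$ matrix of features, fixed or random, with rows $x_i$. Let $Y$ be the vector of outcomes and $D=(\mathbf X,Y)$. Given $\mathbf X$, the outcomes depend on a coefficient vector $\theta$ only through $\mathbf X\theta$, as in linear, logistic or Cox regression. Write $f_b(x)=x^Tb$. The target is $f=f_\theta$.

Let $Q$ be a fixed measure, with finite second moments, that describes the cases to be predicted. It need not resemble the training rows. We write $\|\cdot\|$ for the norm of $L^2(Q)$, $\phi_j(x)=x_j$ for the $j$th feature, and $P_S$ for the projection onto the span of $\{\phi_j:j\in S\}$. A *predictor* is a square integrable function $g$ of $D$ with values in $L^2(Q)$. It need not be linear in $x$. Its risk is
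$$R(g)=\mathbb E\|g-f\|^2 .$$

Fix an even integer $k$ and a tolerance $\gamma>0$. The procedure has two steps.

(a) Compute any predictor $\hat f$. This is the pre-conditioned response.

(b) Put $\mathrm{RSS}(S)=\|\hat f-P_S\hat f\|^2$ and $\mathrm{RSS}_0=\min_{|S|\le k/2}\mathrm{RSS}(S)$. Let $\hat S$ be a smallest minimizer of
$$\{\mathrm{RSS}(S)+\gamma\,\mathrm{RSS}_0\}\,(1+1/\gamma)^{2|S|/k},\tag{1}$$
and report $\hat g=P_{\hat S}\hat f$.

On the logarithmic scale, (1) is a criterion of AIC type, with a floor under the residual sum of squares.

### 2.1 Model for the coefficients

Throughout, $\theta_j=a_js_j$. The magnitudes $a_j\ge0$ have any joint law with finite second moments. The sign vector $s$ is uniform on $\{-1,1\}^p$ and independent of $(a,\mathbf X)$. The *sign information* is the conditional mutual information
$$\mathcal I=I(s;Y\mid a,\mathbf X)=p\log2-H(s\mid a,D),\tag{2}$$
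in natural units. From now on, $d$ is any positive number with $d\ge2\mathcal I$.

Let $\bar\theta=\mathbb E(\theta\mid D)$, $\bar f=f_{\bar\theta}$ and $R^*=R(\bar f)$. Every predictor, randomized or not, satisfies
$$R(g)=R^*+\mathbb E\|g-\bar f\|^2.\tag{3}$$

### 2.2 Example: one coefficient

Suppose that $\theta=\pm1$ has posterior mean $m\ne0$. Let $\tilde\theta$ equal $1/m$ with probability $m^2$, and zero otherwise. Then $\tilde\theta$ has the same posterior mean and variance as $\theta$. It is nonzero with probability $m^2$, which is at most twice the information gained about the sign.

With many coefficients we cannot round each one separately. If the features are near copies of one latent variable, the data determine the sum of the coefficients accurately, and independent rounding would destroy that accuracy. Lemma 1 shows that later coefficients can correct the rounding errors of earlier ones. The chain rule for entropy pays for these corrections.

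## 3 Examples

Let $v=\mathbb E\|\mathbf X\theta\|_2^2/n$ be the average variance of the linear predictor, and let $A=\mathrm{diag}(a)$.

**Proposition 1:**

(i) If $Y=\mathbf X\theta+\sigma Z$ with independent standard normal noise, then
$$2\mathcal I\le\mathbb E\log\det(I+\sigma^{-2}\mathbf XA^2\mathbf X^T)\le n\log(1+v/\sigma^2).$$

(ii) If each outcome takes one of $G$ values, then $2\mathcal I\le2n\log G$.

(iii) In the Cox model with a fixed baseline hazard and independent, noninformative censoring, $2\mathcal I\le n\log(1.2+v)$.

### 3.1 A small genomic study

Take $n=88$, the size of the training set in the kidney cancer example of Paul et al. (2008). Suppose that the genes explain 20% of the variance of a Gaussian outcome. Then $d=20$ is allowed. By Theorem 3, an average of 20 genes gives at most twice the smallest achievable risk, and an average of 200 comes within 10% of it. This holds for any number of genes and any correlation among them.

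### 3.2 Features driven by a latent variable

The information can be much smaller than $n$. Let $x_{ij}=V_i+\sigma_0E_{ij}$, with all $V_i$ and $E_{ij}$ independent standard normal, and let $a$ be a fixed unit vector. Then $\mathbf XA^2\mathbf X^T\preceq2VV^T+2\sigma_0^2EA^2E^T$. For positive semidefinite matrices, $\log\det(I+B+C)\le\log\det(I+B)+\operatorname{tr}C$. So part (i) gives
$$2\mathcal I\le\log(1+2n/\sigma^2)+2n\sigma_0^2/\sigma^2 .$$

## 4 Finite-sample analysis

### 4.1 Assumptions

The model of Section 2.1 is always in force. Some results use one of two special cases.

**A1.** The magnitudes $a$ are nonrandom.

**A2.** $\theta_j=\tau_j\xi_j$, where $\xi\sim N_p(0,I)$ is independent of $(\tau,\mathbf X)$, and the scales $\tau$ have any joint law with finite second moments.

A1 is the frequentist setting. The magnitudes are arbitrary, and the selection step does not know them. A2 includes the ridge, Laplace, normal spike-and-slab and regularized horseshoe priors, with hyperpriors.

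Some averaging over signs is necessary. For one fixed $\theta$, the pre-conditioner $\hat f=f_\theta$ has zero risk, and with orthonormal features no predictor of smaller support can match it.

### 4.2 An arbitrary pre-conditioner

**Theorem 1:** Assume A1 and $k\ge4d$. For every predictor $\hat f$, rule (1) selects at most $k$ features, and
$$R(\hat g)\le(1+2\gamma)(1+1/\gamma)^{2d/k}\,R(\hat f).\tag{4}$$
With $\gamma=d/k$, the factor is $1+O\{(d/k)\log(k/d)\}$, with an absolute constant.

Thus $O\{d\,\epsilon^{-1}\log(1/\epsilon)\}$ features preserve the risk within a factor $1+\epsilon$. The pre-conditioner may be supervised principal components, a random forest, or an oracle that knows $a$. Any internal randomization can be appended to $D$ without changing $\mathcal I$. The bound is multiplicative, so it remains informative when $R(\hat f)$ is very small.

Rule (1) requires a search over subsets. Ordinary forward stepwise regression has an additive guarantee, again for every design.

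**Theorem 2:** Assume A1, and let $\delta=k^{-1}\log(1+1/\gamma)$. Run forward stepwise regression of $\hat f$ on the features. Stop when no feature reduces the RSS by more than $\delta(\mathrm{RSS}+\gamma\|\hat f\|^2)$. The resulting fit $\hat g$ has at most $k$ features, and
$$R(\hat g)\le R(\hat f)+\frac dk\log(1+1/\gamma)\,\mathbb E\|f\|^2+\gamma\,\mathbb E\|\hat f\|^2 .$$

### 4.3 The Bayes pre-conditioner

For the posterior mean we can remove the logarithm, and we need not know $Q$.

**Theorem 3:** There is a randomized estimate $\tilde\theta$, computed from $D$, with
$$\mathbb E(\tilde\theta\mid D)=\mathbb E(\theta\mid D),\qquad \mathrm{Cov}(\tilde\theta\mid D)\preceq\mathrm{Cov}(\theta\mid D),\qquad \mathbb E\|\tilde\theta\|_0\le2\mathcal I .\tag{5}$$
The average $\tilde\theta^L$ of $L$ conditionally independent copies has $\mathbb E\|\tilde\theta^L\|_0\le2L\mathcal I$. Almost surely, for every $x\in\mathbb R^p$,
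$$\mathbb E\{(x^T\tilde\theta^L-x^T\theta)^2\mid D\}\le(1+1/L)\,\mathrm{Var}(x^T\theta\mid D).\tag{6}$$
Under A2 the same statements hold with $2\mathcal I$ replaced by $2n$.

The posterior variance in (6) is the smallest error that any method can attain at $x$. So one randomized sparse predictor is nearly optimal at all test points, including points far from the training data.

### 4.4 Algorithm

When $Q$ is known, the following form of forward selection needs only posterior draws and least squares updates. Suppose that $R^*>0$.

**Step 1.** Draw $\theta^{(1)},\dots,\theta^{(L)}$ independently from the posterior, and set $S=\emptyset$.

**Step 2.** For $l=1,\dots,L$ and $j=1,\dots,p$ in turn, add $j$ to the current set $S$ with probability
$$\min\big\{1,\ (d/R^*)\,(\theta_j^{(l)})^2\,\|\phi_j-P_S\phi_j\|^2\big\}.$$

**Step 3.** Regress the pre-conditioned response on the selected features: $\hat g=P_S\bar f$.

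**Theorem 4:** The expected size $k=\mathbb E|S|$ is at most $2Ld$, and
$$R(\hat g)\le\{1+\min(2/L,\ d/k)\}\,R^* .$$

The theorems rest on two lemmas. The first constructs the sparse copy.

**Lemma 1:** Let $\theta$ be any square integrable random vector and $\mathcal G$ a $\sigma$-field. Let
$$\ell_j=g_j+\sum_{i<j}\beta_{ji}\theta_i$$
be the orthogonal projection of $\theta_j$ onto $L^2(\mathcal G)+\mathrm{span}(\theta_1,\dots,\theta_{j-1})$. Here $g_j\in L^2(\mathcal G)$ and the $\beta_{ji}$ are constants. Put $\rho_j=\mathbb E\ell_j^2/\mathbb E\theta_j^2$, with $0/0=0$. Let $B_j\sim\mathrm{Bernoulli}(\rho_j)$ be independent of each other and of everything else. Define
$$\tilde\theta_j=\frac{B_j}{\rho_j}\Big(g_j+\sum_{i<j}\beta_{ji}\tilde\theta_i\Big),\tag{7}$$
taking $g_j$, $\beta_{ji}$ and $\tilde\theta_j$ to be zero if $\rho_j=0$. Then
$$\mathbb E(\tilde\theta\mid\mathcal G)=\mathbb E(\theta\mid\mathcal G),\qquad\mathbb E\tilde\theta\tilde\theta^T\preceq\mathbb E\theta\theta^T .$$
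If $\theta_j=a_js_j$ with nonrandom $a$ and with signs $s$ of any law, then
$$\sum_j\rho_j\le2\{p\log2-H(s\mid\mathcal G)\}.$$

**Lemma 2:** Let $\psi_1,\dots,\psi_N$ be vectors in a Hilbert space, and let $P_S^\perp$ project onto the orthogonal complement of $\{\psi_i:i\in S\}$. Starting from $S=\emptyset$, add $j=1,\dots,N$ in turn with probability $\min(1,\|P_S^\perp\psi_j\|^2)$. For every vector $y$, the final set satisfies
$$\mathbb E\{\|P_S^\perp y\|^2+|S|\}\le-2\log\mathbb E_\varepsilon\exp\Big(-\tfrac12\Big\|y-\sum_j\varepsilon_j\psi_j\Big\|^2\Big),$$
where $\varepsilon$ is uniform on $\{-1,1\}^N$.

Some ingredients have precedents. For independent coordinates and trivial $\mathcal G$, (7) is Maurey-type rounding. Feeding rounding errors forward through a triangular factor is familiar in quantization (Chee et al. 2023). The entropy step adapts the proof of Chang's inequality by Impagliazzo et al. (2014). The sampling rule in Lemma 2 follows Meyerson (2001) and Bhaskara et al. (2019). We believe that the moment comparison in Lemma 1 and the inequality in Lemma 2 are new.

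### 4.5 Sharpness

**Proposition 2:**

(i) For each $\eta\in(0,1)$ there are $c,C>0$ with the following property. For all $n$ and all $k\ge Cn$, there is a logistic regression satisfying A1, with $\mathcal I\ge cn$, in which every randomized estimate $b$ with $\mathbb E\|b\|_0\le k$ has
$$R(f_b)\ge\{1+(1-\eta)\,2\mathcal I/k\}\,R^* .$$
In the same problem, the LASSO applied to $\bar f$ selects either no features or all of them.

(ii) For each $p$ there is a Gaussian regression satisfying A1, with $n=1$ and $\log(1+v/\sigma^2)\le(p+2)\log4$, in which $\mathbb E\|b\|_0\le p/2$ implies $R(f_b)\ge300R^*$.

By (i), the constant in Theorems 3 and 4 is optimal, and Theorem 1 is optimal up to its logarithm and constant. Also, the LASSO cannot replace the selection rules used here. By (ii), the logarithm of the signal-to-noise ratio cannot be removed without a condition such as A2.

### 4.6 Effect of pre-conditioning

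We now compare with selection on the raw response. In this subsection the design is fixed, $Y=\mathbf X\theta+\sigma Z$, and $\|f_b\|=\|\mathbf Xb\|_2$.

**Proposition 3:** For all large $n$ there is a design with $p=n^2+n-1$, with independent and identically distributed normal coefficients, such that:

(i) some pre-conditioned fit has risk at most $4$ and uses at most $1+\log(1+\log n)$ features on average;

(ii) the LASSO, forward stepwise and best subset regression applied to $Y$ each have risk at least $(\log n)/1000$, even if their tuning depends on $Y$ and $\theta$.

In the other direction, Theorem 3 gives a precise form of the bet on sparsity. We use the oracle inequality of Birgé and Massart (2001). There are absolute constants $c_0,C_0$ such that a minimizer $\hat b$ of $\|Y-\mathbf Xb\|_2^2+c_0\sigma^2\|b\|_0\log(ep)$ satisfies, for all $\mathbf X$ and $\theta$,
$$\mathbb E(\|\mathbf X\hat b-\mathbf X\theta\|_2^2\mid\theta)\le C_0\min_b\{\|\mathbf Xb-\mathbf X\theta\|_2^2+\sigma^2(1+\|b\|_0)\log(ep)\}.\tag{8}$$

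**Corollary 1:** Assume A1. Let $\hat y_i$ be any forecast based on $a$, $\mathbf X$ and $y_1,\dots,y_{i-1}$, and let $F=\sum_i\mathbb E(\hat y_i-x_i^T\theta)^2$. Then
$$R(f_{\hat b})\le3C_0\log(ep)\,(\sigma^2+F).$$

So if any method forecasts well, penalized subset regression fits well up to a factor of order $\log p$. This is true for every design, however dense $\theta$ is.

## 5 Classification problems and further topics

With two classes we may take $d=2n\log2$ for every design and every vector of magnitudes. Theorem 1 then applies to the fitted log odds of any classifier, which is the pre-conditioned response that Paul et al. (2008) suggested.

Theorem 3 also controls logistic loss, whose second derivative is at most $1/4$. Since $\tilde\theta^L$ is unbiased for $\bar\theta$, its posterior expected loss at $x$ exceeds that of $\bar\theta$ by at most $\mathrm{Var}(x^T\theta\mid D)/(8L)$.

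The results concern prediction by a small model, and they do not identify a true support. Theorems 1, 2 and 4 compute projections under $Q$, so they need that measure, for example the feature values of the cases to be predicted.

Our model covers random coefficients as in Example 3 of Paul et al. (2008). In their latent variable model for the response, the signs of $\theta$ can be learned partly from $\mathbf X$. Statements (5) and (6) remain true there, with $\mathcal I$ defined by the last expression in (2), but Proposition 1 no longer applies.

We leave two questions open. One is whether the logarithm in Theorem 1 is necessary. The other is whether a bound like (4) can be attained in polynomial time for an arbitrary pre-conditioner.

## Appendix

### Proof of Proposition 1

(i) Given $(a,\mathbf X)$, the vector $Y$ has covariance $\sigma^2I+\mathbf XA^2\mathbf X^T$. Given $s$ as well, it is normal with covariance $\sigma^2I$. The normal law maximizes entropy for a given covariance, which gives the first inequality. The second follows from concavity of the logarithm and $\mathbb E\operatorname{tr}\mathbf XA^2\mathbf X^T=nv$.

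(ii) We have $\mathcal I\le H(Y)\le n\log G$.

(iii) The $i$th survival time is a fixed function of $U_i=-x_i^T\theta+\log W_i$, where the $W_i$ are independent standard exponentials. By data processing, $\mathcal I\le I(s;U\mid a,\mathbf X)$. The variable $\log W_i$ has variance $\pi^2/6$ and entropy $1+\gamma_E$, where $\gamma_E$ is Euler's constant. As in (i),
$$2\mathcal I\le n\log\{2\pi e^{-1-2\gamma_E}(v+\pi^2/6)\}\le n\log(1.2+v).\qquad\square$$

### Proof of Lemma 1

We show by induction on $j$ that the first $j$ coordinates have the stated conditional means, and that
$$\mathbb E\Big(g+\sum_{i\le j}b_i\tilde\theta_i\Big)^2\le\mathbb E\Big(g+\sum_{i\le j}b_i\theta_i\Big)^2\quad\text{for all }g\in L^2(\mathcal G),\ b\in\mathbb R^j.\tag{9}$$
This is trivial for $j=0$. For the induction step put
$$\tilde\ell_j=g_j+\sum_{i<j}\beta_{ji}\tilde\theta_i,\qquad u_j=\theta_j-\ell_j,\qquad\tilde u_j=\tilde\theta_j-\tilde\ell_j .$$

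If $\rho_j>0$, then $\tilde u_j=(B_j/\rho_j-1)\tilde\ell_j$. This has mean zero given $\mathcal G$ and $B_1,\dots,B_{j-1}$. By the induction hypothesis,
$$\mathbb E\tilde u_j^2=(1/\rho_j-1)\mathbb E\tilde\ell_j^2\le(1/\rho_j-1)\mathbb E\ell_j^2=\mathbb Eu_j^2.$$
If $\rho_j=0$, then $\tilde u_j=0$ and both facts are trivial.

By orthogonality, the left side of (9) equals
$$\mathbb E\Big(g+\sum_{i<j}b_i\tilde\theta_i+b_j\tilde\ell_j\Big)^2+b_j^2\,\mathbb E\tilde u_j^2 .$$
The right side equals the same expression without tildes. Comparing term by term proves (9). Moreover,
$$\mathbb E(\tilde\theta_j\mid\mathcal G)=\mathbb E(\tilde\ell_j\mid\mathcal G)=\mathbb E(\ell_j\mid\mathcal G)=\mathbb E(\theta_j\mid\mathcal G).$$
This completes the induction. Taking $j=p$ and $g=0$ in (9) gives the matrix inequality.

For the last claim let $m_j=\mathbb E(s_j\mid\mathcal G,s_1,\dots,s_{j-1})$. Then $a_jm_j$ is the projection of $\theta_j$ onto a space containing the one that defines $\ell_j$, so $\rho_j\le\mathbb Em_j^2$. By Pinsker's inequality, a sign with mean $m$ has entropy at most $\log2-m^2/2$. The chain rule now gives
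$$\sum_j\rho_j\le\sum_j\mathbb Em_j^2\le2\{p\log2-H(s\mid\mathcal G)\}.\qquad\square\tag{10}$$

### Proof of Theorem 1

Put $\delta=(2/k)\log(1+1/\gamma)$ and $c=\gamma\,\mathrm{RSS}_0$. Criterion (1) is then $\{\mathrm{RSS}(S)+c\}e^{\delta|S|}$.

*Size.* If $\mathrm{RSS}_0=0$, a smallest minimizer has at most $k/2$ elements. Otherwise, comparison with a set attaining $\mathrm{RSS}_0$ gives $\gamma e^{\delta|\hat S|}\le(1+\gamma)e^{\delta k/2}$. Hence $|\hat S|\le k$.

*The sparse copy.* Apply Lemma 1 with $\mathcal G=\sigma(D)$. Let $T=\{j:B_j=1\}$ and $\tilde f=f_{\tilde\theta}$. The set $T$ is independent of $D$, it contains the support of $\tilde\theta$, and $\mathbb E|T|\le d$. The moment relations in the lemma give $\mathbb E\langle g,\tilde f\rangle=\mathbb E\langle g,f\rangle$ for every predictor $g$, and $\mathbb E\|\tilde f\|^2\le\mathbb E\|f\|^2$. Therefore
$$\mathbb E\|g-\tilde f\|^2\le R(g)\quad\text{for every predictor }g.\tag{11}$$

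By Markov's inequality, $\mathbb P(|T|\le k/2)\ge1/2$. On that event, $\mathrm{RSS}_0\le\|\hat f-\tilde f\|^2$. Independence and (11) give $\mathbb E\,\mathrm{RSS}_0\le2R(\hat f)$, so
$$\mathbb Ec\le2\gamma R(\hat f).\tag{12}$$

*Risk.* Let $r=\hat f-\hat g$ and $t=1-e^{-\delta d}\in(0,1)$. As in the analysis of greedy algorithms (Barron et al. 2008), we move a fraction $t$ of the way toward a comparator. The function $\hat g+t(\tilde f-\hat g)$ uses only features in $\hat S\cup T$. Since $\hat S$ minimizes (1),
$$(\|r\|^2+c)\,e^{-\delta|T|}\le\|r-t(\tilde f-\hat g)\|^2+c.\tag{13}$$

By independence and Jensen's inequality, the left side of (13) has expectation at least $(1-t)(\mathbb E\|r\|^2+\mathbb Ec)$. For the right side, apply (11) with $g=\hat g+r/t$:
$$\begin{aligned}\mathbb E\|r-t(\tilde f-\hat g)\|^2&\le\mathbb E\|(1-t)r+t(\hat f-f)\|^2\\&=(1-t)\mathbb E\|r\|^2+tR(\hat f)-t(1-t)R(\hat g).\end{aligned}$$
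When we take expectations in (13), the terms in $\mathbb E\|r\|^2$ cancel. Dividing what remains by $t$ gives
$$(1-t)R(\hat g)\le R(\hat f)+\mathbb Ec.$$
Since $1/(1-t)=(1+1/\gamma)^{2d/k}$, inequality (12) yields (4). $\square$

### Proof of Theorem 2

Let $c=\gamma\|\hat f\|^2$. If $\hat f=0$, no step is taken. Otherwise each step multiplies $\mathrm{RSS}+c$ by at most $e^{-\delta}$. This quantity starts at $(1+1/\gamma)c$ and stays at least $c$, so there are at most $k$ steps.

Let $r=\hat f-\hat g$. Adding a nonzero feature $j$ would reduce the RSS by at least $\langle r,\phi_j\rangle^2/\|\phi_j\|^2$. So at termination,
$$|\langle r,\phi_j\rangle|\le\|\phi_j\|\{\delta(\|r\|^2+c)\}^{1/2}\quad\text{for all }j.$$
With $M=\sum_j|\bar\theta_j|\,\|\phi_j\|$, it follows that $2\langle r,\bar f\rangle\le\delta M^2+\|r\|^2+c$. Since $\langle r,\hat f\rangle=\|r\|^2$,
$$R(\hat g)=R(\hat f)-\mathbb E\|r\|^2+2\mathbb E\langle r,\bar f\rangle\le R(\hat f)+\delta\,\mathbb EM^2+\mathbb Ec .$$

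By the Cauchy–Schwarz inequality,
$$M^2\le\Big(\sum_j\{\mathbb E(s_j\mid D)\}^2\Big)\Big(\sum_ja_j^2\|\phi_j\|^2\Big).$$
The second factor equals $\mathbb E\|f\|^2$. The first has expectation at most $d$, by Jensen's inequality and (10). $\square$

### Proof of Theorem 3

Given $D$, draw $a'$ from the posterior law of $a$. Apply Lemma 1, with trivial $\mathcal G$, to the law of $\theta$ given $D$ and $a=a'$. The coefficients in (7) can be chosen as measurable functions of the moments of this law.

Averaging over $a'$ gives $\mathbb E(\tilde\theta\mid D)=\bar\theta$ and $\mathbb E(\tilde\theta\tilde\theta^T\mid D)\preceq\mathbb E(\theta\theta^T\mid D)$. Averaging (10) over $(a',D)$ gives $\mathbb E\|\tilde\theta\|_0\le2\mathcal I$. This proves (5). Given $D$, the $L$ copies and $\theta$ are independent with a common mean, so (6) follows by adding variances.

Now assume A2. The proof has three steps.

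*A coupling.* Let $\Pi$ project onto the row space of $\mathbf X\,\mathrm{diag}(\tau)$. Let $\zeta\sim N_p(0,I)$ be independent of everything else, and put $\xi'=(I-\Pi)\xi+\Pi\zeta$. The outcomes depend on $\xi$ only through $\Pi\xi$. Hence $\xi'$ is standard normal and independent of $(\tau,D)$. Let $\kappa_D=\mathbb E(\|\xi-\xi'\|_2^2\mid D)$. Then $\mathbb E\kappa_D=2\,\mathbb E\operatorname{rank}\Pi\le2n$.

*An inequality for quadratics.* Fix $D$, and write $\mathbb E_D$ for conditional expectation. We claim that for every $p\times p$ matrix $\Phi$ and every $y\in\mathbb R^p$,
$$\min_b\{\|y-\Phi b\|_2^2+\|b\|_0\}\le\mathbb E_D\|y-\Phi\theta\|_2^2+\kappa_D.\tag{14}$$

Fix $\tau$ also, and put $\Psi=\Phi\,\mathrm{diag}(\tau)$ and $K=\Psi\Psi^T$. Draw $S$ with probability proportional to $\det(\Psi_S^T\Psi_S)$. Then
$$\mathbb E|S|=\operatorname{tr}K(I+K)^{-1},\qquad\mathbb E\,\mathrm{dist}^2(y,\mathrm{span}\,\Psi_S)=y^T(I+K)^{-1}y.$$
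These are standard identities (see Dereziński et al. 2020). Both come from $\sum_St^{|S|}\det(\Psi_S^T\Psi_S)=\det(I+tK)$: differentiate at $t=1$ for the first, and append $y$ to $\Psi$ as a column for the second.

The left side of (14) is at most the sum of these two quantities, which equals
$$\mathbb E_D\{(y-\Psi\xi')^T(I+K)^{-1}(y-\Psi\xi')\mid\tau\}.$$
For any vectors $z$ and $u$, the ridge regression identity gives $z^T(I+K)^{-1}z\le\|z-\Psi u\|_2^2+\|u\|_2^2$. Take $z=y-\Psi\xi'$ and $u=\xi-\xi'$, and average over $\tau$. This proves (14).

*Separation.* Let $\mathcal C$ be the set of triples $(m,M,\kappa)$, with $M$ symmetric, for which some random vector $b$ has
$$\mathbb Eb=m,\qquad\mathbb Ebb^T\preceq M,\qquad\mathbb E\|b\|_0\le\kappa .$$
This set is convex. It is also closed: bounded second moments give tightness and convergence of means, and $(w^Tb)^2$ and $\|b\|_0$ are nonnegative and lower semicontinuous in $b$.

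Suppose that $(\bar\theta,\mathbb E_D\theta\theta^T,\kappa_D)\notin\mathcal C$. Separate this point strictly from $\mathcal C$. Since $\mathcal C$ contains every triple $(b,bb^T,\|b\|_0)$, there are $w$, $W$ and $\mu$ with
$$\mathbb E_D(w^T\theta+\theta^TW\theta)+\mu\kappa_D<\inf_b\{w^Tb+b^TWb+\mu\|b\|_0\}.$$
Here $W\succeq0$ and $\mu\ge0$, because $\mathcal C$ is closed under increasing $M$ and $\kappa$. After increasing $\mu$ slightly and rescaling, we may take $\mu=1$. The infimum is finite, so $w$ lies in the range of $W$. Completing the square contradicts (14) with $\Phi=W^{1/2}$.

Thus a suitable law for $\tilde\theta$ exists for almost every $D$. The suitable laws for a triple form a compact set, and this correspondence has closed graph. So the law can be chosen measurably (Kechris 1995, Theorem 18.18). It satisfies $\mathbb E\|\tilde\theta\|_0\le\mathbb E\kappa_D\le2n$. $\square$

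### Proof of Lemma 2

We first show that for $\alpha\ge0$, real $z$ and $\rho=\min(1,\alpha^2)$,
$$\tfrac12\big\{e^{-(z-\alpha)^2/2}+e^{-(z+\alpha)^2/2}\big\}\le e^{-\{\rho+(1-\rho)z^2\}/2}.\tag{15}$$
Since $\cosh u\le e^{u^2/2}$, the left side is at most $e^{-\{\alpha^2+(1-\alpha^2)z^2\}/2}$. This proves (15) when $\alpha\le1$. If $\alpha>1\ge|z|$, the expression in braces equals $1+(\alpha^2-1)(1-z^2)\ge1$, which again suffices. If $\alpha$ and $|z|$ both exceed 1, the left side is at most $(1+e^{-2})/2<e^{-1/2}$.

Define
$$\Lambda_j(S)=-2\log\mathbb E_\varepsilon\exp\Big\{-\tfrac12\Big\|P_S^\perp\Big(y-\sum_{i\ge j}\varepsilon_i\psi_i\Big)\Big\|^2\Big\}.$$
Fix $S$ and $j$. Put $\alpha=\|P_S^\perp\psi_j\|$ and $w=y-\sum_{i>j}\varepsilon_i\psi_i$. Let $z=\langle w,P_S^\perp\psi_j\rangle/\alpha$, with $z=0$ if $\alpha=0$. Then
$$\|P_S^\perp(w\mp\psi_j)\|^2=\|P_{S\cup\{j\}}^\perp w\|^2+(z\mp\alpha)^2,\qquad\|P_S^\perp w\|^2=\|P_{S\cup\{j\}}^\perp w\|^2+z^2 .$$
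By (15),
$$\mathbb E_{\varepsilon_j}e^{-\|P_S^\perp(w-\varepsilon_j\psi_j)\|^2/2}\le\Big(e^{-\|P_S^\perp w\|^2/2}\Big)^{1-\rho}\Big(e^{-(1+\|P_{S\cup\{j\}}^\perp w\|^2)/2}\Big)^{\rho}.$$

The number $\rho$ does not depend on the signs. Hölder's inequality over the remaining signs therefore gives
$$\Lambda_j(S)\ge(1-\rho)\Lambda_{j+1}(S)+\rho\{1+\Lambda_{j+1}(S\cup\{j\})\}.$$
Now $\rho$ is exactly the probability of adding $j$. So if $S_j$ denotes the set just before step $j$, then $\Lambda_j(S_j)+|S_j|$ is a supermartingale. It starts at $\Lambda_1(\emptyset)$ and ends at $\|P_S^\perp y\|^2+|S|$. $\square$

### Proof of Theorem 4

Let $\mu=R^*/(L^2d)$, and regard each draw as a posterior draw of $(a,s)$. Condition on $D$ and on the magnitudes $a^{(1)},\dots,a^{(L)}$. Step 2 is then the process of Lemma 2 for the $Lp$ vectors $\psi_{lj}=a_j^{(l)}\phi_j/(L\sqrt\mu)$. A feature that has already entered has zero residual, so it is not counted twice.

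Apply the lemma with $y=\bar f/\sqrt\mu$, and let $h(\varepsilon)=\|y-\sum_{l,j}\varepsilon_{lj}\psi_{lj}\|^2$. For any law $\nu$ on the signs, Jensen's inequality gives
$$-2\log\mathbb E_\varepsilon e^{-h/2}\le\mathbb E_\nu h+2\,\mathrm{KL}(\nu\,\|\,\text{uniform}).$$
Take $\nu$ to be the conditional law of the signs of the $L$ draws, and average over $D$ and the magnitudes. The divergence averages to $L\mathcal I$. The first term averages to
$$\mu^{-1}\,\mathbb E\Big\|\bar f-L^{-1}\sum_lf_{\theta^{(l)}}\Big\|^2=\frac{R^*}{L\mu}=Ld .$$

Hence $\mu^{-1}\mathbb E\|\bar f-\hat g\|^2+k\le2Ld$. In particular $k\le2Ld$, and by (3),
$$\frac{R(\hat g)}{R^*}\le1+\frac2L-\frac{k}{L^2d}\le1+\min\Big(\frac2L,\frac dk\Big).\qquad\square$$

### Proof of Proposition 2

(i) Take $n$ blocks of $q$ features, with all $a_j=q^{-1/2}$. Let $u_i$ be the sum of the coefficients in block $i$, so that $\mathbb Eu_i^2=1$ and $\mathbb Eu_i^4\le3$. Training row $i$ equals $2\epsilon$ on block $i$ and zero elsewhere, where $0<\epsilon<1$. Thus
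$$\mathbb P(y_i=\pm1\mid\theta)=\{1\pm\tanh(\epsilon u_i)\}/2 .$$

Under $Q$, the features of block $i$ are $\omega V_i+E_j$, with independent standard normal $V_i$ and $E_j$. Writing $b_{(i)}$ for block $i$ of $b$, we have
$$\|f_b\|^2=\sum_i\{\omega^2(\mathbf 1^Tb_{(i)})^2+\|b_{(i)}\|_2^2\},\qquad R^*\le R(0)=n(1+\omega^2).$$

By symmetry, $\bar\theta_{(i)}=y_im\mathbf 1/q$, where
$$m=\mathbb E\{u_i\tanh(\epsilon u_i)\}\ge\epsilon(1-\epsilon^2).$$
A sign with mean $\tanh z$ has divergence $z\tanh z-\log\cosh z$ from a fair sign. This lies between $(\tanh z)^2/2$ and $z^2/2$. Together with the Cauchy–Schwarz inequality, it gives $nm^2\le2\mathcal I\le n\epsilon^2$.

Suppose that $b_{(i)}$ has $k_i\ge1$ nonzero entries, with sum $y_it$. Then $\|b_{(i)}-\bar\theta_{(i)}\|_2^2\ge\alpha t^2$, where $\alpha=1/k_i-1/q\ge0$. So block $i$ contributes to $\|f_b-\bar f\|^2$ at least
$$\min_t\{\omega^2(t-m)^2+\alpha t^2\}=\frac{m^2\alpha\omega^2}{\alpha+\omega^2}\ge m^2\Big(\frac1{k_i+\omega^{-2}}-\frac1q\Big).$$
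The last step holds because $\alpha\omega^2/(\alpha+\omega^2)$ has derivative at most 1 in $\alpha$. The final bound is also valid when $k_i=0$.

By (3) and Jensen's inequality,
$$\frac{R(f_b)}{R^*}\ge1+\frac{nm^2}{1+\omega^2}\Big(\frac1{k+n\omega^{-2}}-\frac1{nq}\Big),\qquad nm^2\ge(1-\epsilon^2)^2\,2\mathcal I .$$
Choose $\epsilon$ and $\omega$ small, then $C$ large, and finally $q$ large. This proves the lower bound.

The LASSO criterion for the response $\bar f$ is strictly convex and separates over blocks. It is invariant under permutations within a block, and the blocks agree up to sign. So all coordinates of its minimizer have the same absolute value.

(ii) Take $a_j=1$, $x_{1j}=2^{j-1}$ and $\sigma=1/4$, with features that are orthonormal under $Q$. Then $1+v/\sigma^2\le4^{p+2}$. Distinct sign vectors give values of $x_1^T\theta$ that are at least 2 apart. Rounding therefore recovers $\theta$ unless $|Z|\ge4$, so $R^*\le4pe^{-8}<p/600$. Each omitted feature adds 1 to the loss, so $R(f_b)\ge p/2$. $\square$

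### Proof of Proposition 3

Let $n^2$ columns of $\mathbf X$ equal the first unit vector of $\mathbb R^n$, and let the other $n-1$ columns be the remaining unit vectors. Take $\sigma=1$ and $\theta_j\sim N(0,\lambda^2/n^2)$, where $\lambda^2=\log n$. The coordinates $f_i$ of $\mathbf X\theta$ are independent, with $f_1\sim N(0,\lambda^2)$ and $f_i\sim N(0,\lambda^2/n^2)$ for $i\ge2$.

Estimating $f_1$ by $y_1$ and the rest by zero shows that $R^*\le2$. Proposition 1 gives $2\mathcal I\le\log(1+\lambda^2)+1$. Theorem 3 with $L=1$ proves (i).

For this design, the fitted values of each of the three methods are soft or hard thresholdings of $Y$ at a common level. Consider the event
$$\lambda/2\le f_1\le\lambda,\qquad|y_1|\le1.1\lambda,\qquad\max_{i\ge2}|y_i|\ge1.3\lambda,\qquad\max_{i\ge2}|f_i|\le0.1\lambda .$$
Since $1.3<\sqrt2$, its probability tends to $\mathbb P\{1/2\le N(0,1)\le1\}>0.14$.

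On this event, if the first fitted value is zero, the loss is at least $\lambda^2/4$. Otherwise the threshold is at most $1.1\lambda$. Some other fitted value then has size at least $0.2\lambda$, and the loss is at least $\lambda^2/100$. This proves (ii). $\square$

### Proof of Corollary 1

The posterior mean is at least as accurate as any forecast, so $R^*\le F$. The chain rule and the Gaussian entropy bound give
$$2\mathcal I\le\sum_i\log\{1+\sigma^{-2}\mathbb E(\hat y_i-x_i^T\theta)^2\}\le F/\sigma^2 .$$
Bound the minimum in (8) by its value at the estimate $\tilde\theta$ of Theorem 3, and take expectations. The result is at most $C_0\{2R^*+\sigma^2(1+2\mathcal I)\log(ep)\}$, which gives the claim. $\square$
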